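# The limits of accuracy of the asymptotic expansion for the expected number of simplex pivot steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\bar s_{n,m}$ be the expected number of phase II pivot steps of the shadow vertex algorithm for $m$ constraint vectors drawn uniformly from the unit sphere in $\mathbb R^n$, $m\ge n\ge3$. Küfer expanded $\bar s_{n,m}$ in a complete asymptotic series for fixed $n$ and $m\to\infty$. We determine how accurate this series can be. It diverges for every $m$ and $n$. For fixed $n$, the least error over all truncations is a positive constant times $(\theta_m+o(1))\,m^{n-3/2}\sqrt{\ln m}\;2^{-m}$, where the sequence $\theta_m$ is equidistributed in $[0,1]$. We also prove a remainder bound valid for all $m$ and $n$, by which a suitable truncation remains exponentially accurate for $m\ge(2+\epsilon)n$, $\epsilon>0$ fixed. Finally, if $n\to\infty$ and $m/n\to\infty$, a truncation of order $N\le (n-1)(m-2n)/2$ is asymptotically correct if and only if $(N+1)\ln(m/n)/n\to\infty$.

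**Keywords:** Linear programming, shadow vertex algorithm, random polytopes, divergent series, optimal truncation

**Mathematical subject classification:** *Primary:* 90C05 *Secondary:* 60D05, 41A60

## 1 Introduction

The simplex algorithm is fast in practice, although many of its variants are exponential in the worst case. Borgwardt [2,3] explained this by proving a polynomial bound on the expected running time of the shadow vertex algorithm. His model concerns the problems

$$\max_{x\in X}u^Tx,\qquad X:=\{x\in\mathbb R^n\mid a_i^Tx\le1,\ i=1,\dots,m\}. \tag{1}$$

We take $m\ge n\ge3$ and let $a_1,\dots,a_m,u,\bar u$ be independent and uniform on the unit sphere. A vertex of $X$ is a shadow vertex if it projects to a vertex of the image of $X$ in $span(u,\bar u)$. Let $\bar s_{n,m}$ be one quarter of the expected number of shadow vertices. This is the usual measure for the expected number of pivots in phase II, started at the optimum of $\bar u^Tx$.

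Borgwardt [4] proved $\bar s_{n,m}=\mathcal O(n^2m^{1/(n-1)})$ for all spherically symmetrical distributions. For the uniform distribution on the sphere, Küfer [9] obtained a complete expansion. Put $\alpha_k:=\frac{2k-1}{n-1}$. For fixed $n$ and $N$ and $m\to\infty$,

$$\bar s_{n,m}=T_N+\mathcal O(m^{-\alpha_{N+1}}),\qquad T_N:=\sum_{k=0}^NC_k(n)\frac{m!}{(m+\alpha_k)!}. \tag{2}$$

He evaluated $C_0(n)\sim n^2/2$ and $C_1(n)\sim-n^2/4$, and gave a recursion for the other coefficients.

Related work on random polytopes includes Reitzner's expansions of intrinsic volumes [10] and Kabluchko's exact formulae for face numbers and angle sums [7]. Bonnet and O'Reilly [1] studied the number and the heights of the facets in growing dimension. To our knowledge, neither the convergence of (2) nor the dependence of its remainder on $n$ and $N$ has been determined.

We ask how far (2) can be improved by computing more terms. Define normalized coefficients $\gamma_k=\gamma_k(n)$ by writing the $k$-th term of (2) as $\gamma_k\,\mu(\alpha_k)$, where

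$$\mu(\alpha):=2^\alpha\,\frac{(n-1+\alpha)!}{(n-1)!}\,\frac{m!}{(m+\alpha)!}. \tag{3}$$

**Theorem 1** *For every $n\ge3$ there is a $\kappa_n>0$ such that*

$$\gamma_k=-\kappa_n\,k^{-3}\,(1+\mathcal O(1/k)),\qquad k\to\infty. \tag{4}$$

*Consequently, $T_N\to-\infty$ as $N\to\infty$, for all $m\ge n\ge3$.*

So the accuracy of the series is limited. The limit is governed by the probability that (1) is unbounded, which by Wendel's theorem [12], cf. [9, (58)], is

$$p_{n,m}:=2^{-m}\sum_{j=0}^{n-1}\binom mj. \tag{5}$$

**Theorem 2** *Fix $n\ge3$. There are a constant $b_n>0$ and a sequence $\theta_m$, equidistributed in $[0,1]$, such that for $m\to\infty$*

$$\min_{N\ge0}|T_N-\bar s_{n,m}|=(\theta_m+o(1))\,\frac{b_n}{n-1}\sqrt{\frac{2\ln m}{m}}\;p_{n,m}. \tag{6}$$

*The minimum is attained at $N=\frac{n-1}2\big(m+(1+o(1))\sqrt{8m\ln m}\big)$. Uniformly in $N\le(n-1)m/2$, the error is at least $(b_n-o(1))\,p_{n,m}$.*

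For example, $\kappa_3=8/\pi^2$ and $b_3=\frac12+4/\pi^2$.

Although (2) was derived for fixed $n$, it remains valid far outside that setting.

**Theorem 3** *There is an absolute constant $K$ such that for all $m\ge n\ge3$ and $N\ge0$*

$$|T_N-\bar s_{n,m}|\le(n+N)^K\mu(\alpha_{N+1}). \tag{7}$$

*If $m\ge2n$ and $N=\lfloor(n-1)(m-2n)/2\rfloor$, the error is at most $m^Kp_{n,m}$.*

The last bound is exponentially small in $m$ when $m\ge(2+\epsilon)n$ with $\epsilon>0$ fixed. For fixed $n$, large $N$ and $m\to\infty$, (2) and (4) show that (7) is sharp up to its polynomial factor.

In growing dimension, however, many terms may be needed even for the right order of magnitude. Let $P_N$ be the Taylor polynomial of degree $N$ of $\sqrt{1-y}$ at $0$, and put

$$q:=(n/m)^{2/(n-1)},\qquad\Theta:=(N+1)\ln(1/q).$$

**Theorem 4** *There is an absolute constant $K$ such that, uniformly for $n\ge K$, $m\ge Kn$ and $0\le N\le(n-1)(m-2n)/2$,*

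$$\frac{T_N}{\bar s_{n,m}}=\frac{P_N(q)}{\sqrt{1-q}}\left(1+\mathcal O\Big(\frac1{\sqrt n}+\frac1{\sqrt{\ln(m/n)}}\Big)\right)\ \ge\ \frac1{2\sqrt{\pi\Theta}}. \tag{8}$$

*If $n\to\infty$ and $m/n\to\infty$, with $N$ in this range, then $T_N/\bar s_{n,m}\to1$ if and only if $\Theta\to\infty$.*

For $m=n^2$, for instance, the number of terms must grow faster than $n/\ln n$.

All four theorems follow from a study of the generating function of the $\gamma_k$ in the complex plane. We introduce it in Section 2. Sections 3 and 4 treat fixed and growing dimension, and Section 5 contains the proofs of three lemmata. The integral geometry is taken from [9], whose equations we cite by their numbers in the preprint.

## 2 A generating function for the coefficients

Throughout, let

$$d:=n-1,\qquad A:=\frac{d^2-1}2,\qquad B:=\frac{d(d+1)}2,\qquad\mathbb C_1:=\mathbb C\setminus[1,\infty).$$

We write $(a)_k$ for the rising factorial, and $\propto$ for equality up to a positive factor depending only on $n$.

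Let $Y_C$ be the convex hull of $d$ independent uniform points $c_1,\dots,c_d$ on the unit sphere of $\mathbb R^{d-1}$, and let $|Y_C|$ be its volume. Let $c$ be a random vector with density

$$f(x)\propto\mathbf E\big(|Y_C|^2\,\chi(x\in Y_C)\big),$$

where $\chi$ denotes an indicator. Take $U\sim\mathrm{Beta}(\frac d2,1)$ and $U'\sim\mathrm{Beta}(A,\frac32)$, with $c,U,U'$ independent, and set $Q:=1-U'(1-\|c\|^2)$. Let $g$ be the probability density on $[0,1]$ given by

$$g(r)\propto(1-r^2)^{A-1}\int_{-1}^1|r-x|\,(1-x^2)^{(n-4)/2}dx.$$

The following functions are holomorphic in $\mathbb C_1$:

$$\begin{aligned}\Phi(z)&:=\mathbf E(1-zU)^{-1/2},&L(z)&:=\mathbf E\big(1-z(1-\|c\|^2)\big)^{-d/2},\\ \lambda(z)&:=\sqrt{1-z}\,L(z),&\Lambda(z)&:=\int_0^1\lambda(z(1-r^2))\,g(r)\,dr.\end{aligned} \tag{9}$$

Let $G(h)\propto\int_h^1(1-x^2)^{(d-2)/2}dx$ be the probability that $a_1$ lies beyond a given hyperplane at distance $h$ from the origin. With $z=1-h^2$ and $\varphi:=\Phi/\Phi(1)$ we have $2G(h)=z^{d/2}\varphi(z)$.

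We use three results of Küfer, in normalized form:

$$\bar s_{n,m}\propto\binom mn\int_0^1(1-G(h))^{m-n}\,z^{(n^2-n-3)/2}\,\Lambda(z)\,dh, \tag{10}$$

$$\int_0^1(1-r^2)^kg(r)\,dr=\frac{(A)_k\,(B)_k}{(A+1)_k\,(B-\frac12)_k}, \tag{11}$$

$$\sqrt{1-z}\;\mathbf E(1-z+zUQ)^{-n/2}=\Phi(z)^d. \tag{12}$$

Here (10) is [9, (19)–(24)], and (11) is [9, (29), (30)]. Identity (12) results from equating the expressions in [9, Lemmata 2 and 3] and inserting [9, (48)]. Its constant is fixed by $z=0$.

We change the variable and put

$$y(z):=z\,\varphi(z)^{2/d},\qquad R(z):=\sqrt{1-z}\,\Phi(z). \tag{13}$$

**Lemma 1** *In $\mathbb C_1$ we have $zy'/y=1/R$ and $\operatorname{Re}R>0$. The function $y$ maps $\mathcal D:=\{z\in\mathbb C_1\mid|y(z)|<1\}$ conformally onto the unit disk. On $\mathcal D$, with absolute constants,*

$$|z|=\mathcal O(1),\qquad|\varphi|\le1,\qquad\operatorname{Re}\varphi>0,\qquad|\varphi|^{-2}=\mathcal O(1+d|1-z|). \tag{14}$$

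*The inverse $z(y)$ extends holomorphically, with values in $\mathbb C_1$, across every point $y\ne1$ of the unit circle. The function $h=\sqrt{1-z(y)}$ extends holomorphically to $y=1$ and has a simple zero there.*

Let $w$ be a random variable with density $n\binom mn2^{-n}w^{n-1}(1-w/2)^{m-n}$ on $(0,2)$. Then $\mathbf E(w^\alpha)=\mu(\alpha)$ and $\mathbf{Pr}(w>1)=p_{n,m}$. The substitution $w=2G(h)$ turns (10) into

$$\bar s_{n,m}=\mathbf E\big(w^{-1/d}\,\Psi(w^{2/d});\,w<1\big),\qquad\Psi(y)\propto\Phi(z)^{1/d-d}\Lambda(z),\quad z=z(y). \tag{15}$$

By [9, (14)–(16)], $4\bar s_{n,n}$ is $n$ times the expected normalized angle of $cone(a_1,\dots,a_{n-1})$. This expected angle is $2^{1-n}$ by sign symmetry. Comparing (15) with its special case $m=n$ therefore gives, for $0<w_0<1$,

$$0\le\mathbf E\big(w^{-1/d}\Psi(w^{2/d});\,w_0<w<1\big)\le n2^{-n-1}\binom mn(1-w_0/2)^{m-n}. \tag{16}$$

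For fixed $n$, the range $w>\frac12$ thus contributes an exponentially small amount. Taylor's formula on $w\le\frac12$ gives an expansion of the form (2). Such an expansion is unique, so

$$\Psi(y)=\sum_{k\ge0}\gamma_ky^k,\qquad|y|<1.$$

The next lemma describes $\Psi$ for fixed $n$, and the one after it is uniform in $n$.

**Lemma 2** *There are functions $\Psi_0,\Psi_1$, holomorphic and positive at $y=1$, such that near this point*

$$\Psi(y)=\Psi_0(y)+\Psi_1(y)(1-y)^2\ln(1-y).$$

**Lemma 3** *There is an absolute constant $K_1\ge1$ such that for all $n\ge3$:*

*(a) $|\Psi(y)|\le\big(n/(1-|y|)\big)^{K_1}$ for $|y|<1$;*

*(b) $\Psi(y)=\gamma_0\sqrt{1-y}\,\big(1+\mathcal O((d|1-y|)^{-3/4})\big)$ for $|y|\le1-K_1/d$, with an absolute implied constant.*

By Cauchy's formula, (b) also extends Küfer's asymptotics for $C_0$ and $C_1$. For every fixed $k$ we get $C_k(n)\sim(-1)^k\binom{1/2}k\,n^2/2$ as $n\to\infty$.

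## 3 The attainable accuracy in fixed dimension

In this section implied constants may depend on $n$.

**Proof of Theorem 1.** We use Darboux's method, cf. [6]. By Lemma 1, $y=1$ is the only singularity of $\Psi$ on the unit circle. By Lemma 2, subtracting a linear combination of the functions $(1-y)^j\ln(1-y)$, $j=2,3,4$, leaves a function of class $C^4$ on the closed disk. Its Taylor coefficients are $\mathcal O(k^{-4})$. For $k>j$, the $k$-th coefficient of $(1-y)^j\ln(1-y)$ is

$$\frac{(-1)^{j+1}j!}{k(k-1)\cdots(k-j)}.$$

This gives (4) with $\kappa_n=2\Psi_1(1)$. For fixed $m$, $\mu(\alpha)$ has order $2^\alpha\alpha^{n-1-m}$ as $\alpha\to\infty$. Hence the terms of the series tend to $-\infty$. ∎

**Proof of Theorem 2.** Write $p=p_{n,m}$, $e_N:=T_N-\bar s_{n,m}$ and $b_n:=\sum_k\gamma_k=\Psi_0(1)>0$. We have $p=2^{-m}\frac{m^{n-1}}{(n-1)!}(1+\mathcal O(1/m))$. For $|\tau|\le4\sqrt{\ln m}$, Stirling's formula gives

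$$\mu(m+\tau\sqrt m)=p\sqrt{\pi m}\,\exp\left(\frac{\tau^2}4+\frac{(n-\frac34)\tau-\tau^3/8}{\sqrt m}+\mathcal O\Big(\frac{\ln^2m}m\Big)\right). \tag{17}$$

*Step 1: orders up to $N_0:=\lceil dm/2\rceil$.* By (15),

$$e_{N_0}=\sum_{k\le N_0}\gamma_k\mathbf E(w^{\alpha_k};w>1)-\sum_{k>N_0}\gamma_k\mathbf E(w^{\alpha_k};w<1).$$

We have $\alpha_k\le m$ in the first sum and $\alpha_k>m$ in the second. So every expectation is at most $\mu(m)=\mathcal O(p\sqrt m)$. By (4), the terms with $\alpha_k>m/2$ contribute $\mathcal O(pm^{-3/2})$.

Given $w>1$, the variable $v=w-1$ has density $\mathcal O(me^{-mv})$. For $\alpha\le m/2$ we have $|w^\alpha-1|\le|\alpha|ve^{mv/2}$, and hence $\mathbf E(w^\alpha;w>1)=p(1+\mathcal O(|\alpha|/m))$. Since $\sum k|\gamma_k|<\infty$, it follows that

$$e_{N_0}=(b_n+\mathcal O(1/m))\,p. \tag{18}$$

Choose $k_0$ such that $\gamma_k<0$ for $k\ge k_0$. Then $e_N$ decreases for $N\ge k_0$. For $N<k_0$, (2) shows that $|e_N|$ has order $m^{-\alpha_j}$, where $j>N$ is the first index with $\gamma_j\ne0$. This is much larger than $p$. The last assertion of the theorem follows.

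*Step 2: the change of sign.* Put

$$\tau_k:=\frac{\alpha_k-m}{\sqrt m},\qquad\sigma_k:=\tau_k+\frac{\beta-\tau_k^2/4}{\sqrt m},\qquad J(\sigma):=\int_0^\sigma e^{t^2/4}dt,$$

with a constant $\beta$ to be chosen. For $0\le\tau_k\le4\sqrt{\ln m}$, the midpoint rule gives

$$J(\sigma_k)-J(\sigma_{k-1})=\frac2{d\sqrt m}\exp\left(\frac{\tau_k^2}4+\frac{(\beta-1-1/d)\tau_k/2-\tau_k^3/8}{\sqrt m}+\mathcal O\Big(\frac{\ln^2m}m\Big)\right).$$

In the same range, (4) gives

$$-\gamma_k=\kappa_n(dm/2)^{-3}\exp\big(-3\tau_k/\sqrt m+\mathcal O(\ln m/m)\big).$$

Choose $\beta$ such that $(\beta-1-1/d)/2=n-\frac{15}4$. By (17), there is a constant $a=a(n)>0$ with

$$-\gamma_k\mu(\alpha_k)=a\,p\,m^{-2}\big(J(\sigma_k)-J(\sigma_{k-1})\big)\big(1+\mathcal O(\ln^2m/m)\big).$$

We sum over $N_0<k\le N$ and use (18). As long as $\tau_N\le4\sqrt{\ln m}$,

$$e_N/p=b_n-a\,m^{-2}J(\sigma_N)\big(1+\mathcal O(\ln^2m/m)\big)+\mathcal O(1/m). \tag{19}$$

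Define $\sigma^*=\sigma^*(m)$ by $J(\sigma^*)=b_nm^2/a$. Since $J'(\sigma)/J(\sigma)\sim\sigma/2$, we have $\sigma^*\sim\sqrt{8\ln m}$. Let $N^*$ be the real value of $N$ in the above range for which $\sigma_N=\sigma^*$. Solving for it gives

$$N^*=\frac{dm}2+H(m)+\frac{1-d\beta}2+o(1),\qquad H(m):=\frac d2\Big(\sqrt m\,\sigma^*+\frac{\sigma^{*2}}4\Big). \tag{20}$$

For $N=N^*+\mathcal O(1)$, (19) becomes

$$e_N=-\frac{b_n}d\sqrt{\frac{8\ln m}m}\;p\,\big(N-N^*+o(1)\big).$$

By monotonicity and Step 1, the minimum of $|e_N|$ is attained at such an $N$. This proves (6) with $\theta_m:=2\operatorname{dist}(N^*,\mathbb Z)$.

*Step 3: equidistribution.* Regard $m$ as a real variable. The derivative of $\sigma^*$ is asymptotic to $4/(m\sigma^*)$, so $H'(m)\sim d\sqrt{\ln m/(2m)}$. Thus $H$ passes from one integer to the next over an interval whose length tends to infinity and is $o(m)$. On this interval $H'$ is constant up to a factor $1+o(1)$.

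Hence $H(m)$ is equidistributed modulo 1, both along the even and along the odd integers. On either class $dm/2$ is constant modulo 1. By (20), $N^*$ is equidistributed modulo 1, and so $\theta_m$ is equidistributed in $[0,1]$. ∎

For $n=3$ everything is explicit. We have $y=1-h$ and

$$\lambda(z)=\frac{\arcsin\sqrt z}{\sqrt z},\qquad g(r)=\frac98\sqrt{1-r^2}\,\big(r\arcsin r+\sqrt{1-r^2}\big).$$

Küfer's value $C_0(3)=16/(3\pi^{3/2})$ gives $\Psi=\frac{64}{9\pi^2}(2-y)^{3/2}\Lambda$. Integration yields $\Lambda(1)=\frac98(\frac12+\frac{\pi^2}{16})$. By Section 5.2, the coefficient of $h^2\ln h$ in $\Lambda$ is $\frac9{16}$. These are the values behind $b_3$ and $\kappa_3$ in the introduction.

## 4 The number of terms needed in growing dimension

In this section all implied constants are absolute. Lemma 3(a) and Cauchy's estimate on $|y|=1-1/(k+2)$ give

$$|\gamma_k|\le(n+k)^{\mathcal O(1)}. \tag{21}$$

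**Proof of Theorem 3.** Put $\alpha:=\alpha_{N+1}$ and $w_0:=1-1/(n+\alpha)$, so that $w_0^{n+\alpha}\ge\frac14$. We compare $T_N=\mathbf E\sum_{k\le N}\gamma_kw^{\alpha_k}$ with (15).

For $w\le w_0$ we have $w^{2/d}\le1-1/(d(n+\alpha))$. By (21),

$$\sum_{k>N}|\gamma_k|w^{\alpha_k}\le(n+N)^{\mathcal O(1)}w^\alpha.$$

For $w>w_0$ and $k\le N$ we have $w^{\alpha_k}\le4w^\alpha$, so there the same bound holds for $\sum_{k\le N}|\gamma_k|w^{\alpha_k}$. The only remaining contribution is the expectation in (16). It is at most $2(n+\alpha)\mu(\alpha)$, because

$$\mu(\alpha)\ge\mathbf E(w^\alpha;w\le w_0)\ge n\binom mn2^{-n}(1-w_0/2)^{m-n}\frac{w_0^{n+\alpha}}{n+\alpha}.$$

This proves (7).

Now let $m\ge2n$ and $\ell:=m-n$. From (3) and $\binom{2\ell}{\ell-1}\ge4^\ell/(4\ell)$ we get

$$\mu(m-2n+1)\le\mu(m-2n)=2^{m-2n}\binom m{n-1}\Big/\binom{2\ell}{\ell-1}\le4m\,p_{n,m}. \tag{22}$$

For the stated $N$, $\alpha_{N+1}$ lies in $[m-2n,m-2n+1]$. As $\mu$ is convex and $n+N\le m^2$, the second assertion follows after enlarging $K$. ∎

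**Proof of Theorem 4.** Let $d\ge4K_1$, $y_0:=1-2K_1/d$ and $E(y):=\Psi(y)/\gamma_0-\sqrt{1-y}$. For $0\le y\le y_0$, the Taylor polynomial of degree $N$ of $E$ is

$$E_N(y)=\frac1{2\pi i}\oint_{|\zeta|=1-K_1/d}E(\zeta)\,\frac{1-(y/\zeta)^{N+1}}{\zeta-y}\,d\zeta.$$

Both $|\zeta-y|$ and $|1-\zeta|$ are at least a constant times $1/d+|\arg\zeta|$. By Lemma 3(b), uniformly in $N$,

$$|E(y)|+|E_N(y)|=\mathcal O\Big(d^{-3/4}\int_0^\pi(1/d+\phi)^{-5/4}d\phi\Big)=\mathcal O(d^{-1/2}). \tag{23}$$

The range $w>w_0:=y_0^{d/2}$ is negligible. Indeed, $w_0\ge e^{-2K_1}$. So for $m\ge Kn$ and $K$ large,

$$p_{n,m}\le\mathbf{Pr}(w>w_0)\le\binom mn(1-w_0/2)^{m-n}\le e^{-m/K}.$$

In this range $w^{\alpha_k}\le w_0^{-1}+w^{m-2n}$ for all $k\le N$. By (16), (21) and (22), the range contributes at most $m^{\mathcal O(1)}e^{-m/K}$ in absolute value to each of $T_N$ and $\bar s_{n,m}$.

Next we replace $y=w^{2/d}$ by $q$. All nonconstant Taylor coefficients of $\sqrt{1-y}$ are negative. Hence, for $y\in[0,1]$,

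$$|P_N(y)-P_N(q)|\le\big|\sqrt{1-y}-\sqrt{1-q}\big|\le\sqrt{|y-q|}.$$

The variable $t:=wm/n$ satisfies $\mathbf E(t)\le2$, $\mathbf E(1/t)\le1$ and

$$|w^{2/d}-q|\le\tfrac2d(t+1/t),\qquad w^{-1/d}=q^{-1/2}t^{-1/d}\le q^{-1/2}\sqrt{t+1/t}.$$

Jensen's inequality gives $\mu(\alpha_0)\ge\frac12q^{-1/2}$. Therefore $\mathbf E\big(w^{-1/d}\sqrt{|w^{2/d}-q|}\big)=\mathcal O(d^{-1/2})\,\mu(\alpha_0)$. Together with (23) and $T_0=\gamma_0\mu(\alpha_0)$, this yields

$$T_N=T_0\big(P_N(q)+\mathcal O(n^{-1/2})\big),\qquad\bar s_{n,m}=T_0\big(\sqrt{1-q}+\mathcal O(n^{-1/2})\big).$$

We have $P_N(q)\ge\sqrt{1-q}$, and $n(1-q)$ has order $\min(n,\ln(m/n))$. The equality in (8) follows.

The number $P_N(1)=\binom{2N}N4^{-N}$ lies between $(\pi(N+1))^{-1/2}$ and $(N+1)^{-1/2}$. Since $P_N(q)\ge P_N(1)$ and $1-q\le\ln(1/q)$, we obtain the inequality in (8) for $K$ large.

Finally, differentiation in $q$ verifies

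$$\frac{P_N(q)}{\sqrt{1-q}}-1=\frac{P_N(1)}2\int_0^q\frac{v^N\,dv}{(1-v)^{3/2}}.$$

Substitute $v=e^{-x/(N+1)}$ and use $1/t\le1/(1-e^{-t})\le1+1/t$. The right hand side then lies between

$$\frac1{2\sqrt\pi}\int_\Theta^\infty e^{-x}x^{-3/2}dx\qquad\text{and}\qquad\frac12\int_\Theta^\infty e^{-x}(1+1/x)^{3/2}dx.$$

So it tends to zero exactly when $\Theta\to\infty$. ∎

## 5 Proofs of the auxiliary lemmata

We use the variable $\eta:=z/(1-z)$, which avoids $(-\infty,-1]$ when $z\in\mathbb C_1$. From (9) and (13),

$$R=\mathbf E(1+\eta(1-U))^{-1/2}=\mathbf E(1+\eta Z)^{-1},\qquad Z\sim\mathrm{Beta}(\tfrac12,\tfrac n2). \tag{24}$$

The second equality holds because both sides have the Taylor coefficients $(-1)^j(\frac12)_j/(\frac d2+1)_j$. Differentiating $z^{d/2}\Phi(z)=\frac d2\int_0^zt^{d/2-1}(1-t)^{-1/2}dt$ gives

$$z\,\frac{\Phi'}\Phi=\frac d2\Big(\frac1R-1\Big). \tag{25}$$

### 5.1 Proof of Lemma 1

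Equations (24) and (25) give $\operatorname{Re}R>0$ and $zy'/y=1/R$. In particular, $y'$ has no zeros.

For fixed $z\in\mathbb C_1$, the numbers $(1-zt)^{-1/2}$, $0\le t\le1$, lie in one quadrant of the right half plane. Hence $\operatorname{Re}\Phi>0$. By $|1-zU|\le|1-z|+1-U$ and Jensen's inequality,

$$|\Phi(z)|\ge2^{-1/2}\,\mathbf E|1-zU|^{-1/2}\ge2^{-1/2}\,(|1-z|+2/d)^{-1/2}.$$

As $\Phi(1)=\frac d2\mathrm B(\frac d2,\frac12)=\mathcal O(\sqrt d)$, the last bound in (14) follows. On $\mathcal D$ it implies $|z|\le|\varphi|^{-2/d}=\mathcal O(\sqrt{1+|z|})$, so $|z|=\mathcal O(1)$. The bound $|\varphi|\le1$ follows from the positivity of the Taylor coefficients if $|z|\le1$, and from $|y|<1$ otherwise.

By analytic continuation, $|y|^{d/2}=|2G(h)|$ for $h=\sqrt{1-z}$ near the imaginary axis, where

$$1-2G(h)\propto\int_0^h(1-x^2)^{(d-2)/2}dx.$$

On either side of the cut $z>1$, both $h$ and this integral are purely imaginary and nonzero. So $|y|$ has boundary values greater than 1 there, while $y\to1$ as $z\to1$. Consequently $y$ maps each component of $\mathcal D$ properly onto the unit disk. It has only one zero, which is simple. Thus there is one component, and the map has degree one.

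As $y$ approaches a point of the unit circle other than 1, $z(y)$ has a limit point in $\mathbb C_1$. The local inverse at that point continues $z(y)$. At $y=1$ we invert $y=(2G(h))^{2/d}$, which is possible because $G'(0)<0$. ∎

### 5.2 Proof of Lemma 2

*Step 1: $f$ is real analytic near $0$, and $f\le f(0)$ almost everywhere.* For $n=3$ this is clear, as $f=\frac12$ on $[-1,1]$. Let $n\ge4$. For $\|x\|<1$, describe $c_i$ by its direction $e_i$ as seen from $x$:

$$c_i=x+\Big(\sqrt{1-\|x\|^2+(x^Te_i)^2}-x^Te_i\Big)e_i.$$

The event $x\in Y_C$ becomes $0\in conv(e_1,\dots,e_d)$, which does not depend on $x$. The Jacobians and $|Y_C|^2$ are analytic in $x$ near $0$, uniformly in the $e_i$. Hence so is $f$.

For the inequality we use a signed dissection like that in [9, (46)]. Let the facet $F_i$ of $Y_C$ opposite to $c_i$ lie in the hyperplane $\{x\mid\nu_i^Tx=\rho_i\}$, where $\|\nu_i\|=1$ and $\rho_i\ge0$. Put $t_i:=\rho_i-\nu_i^Tc_i$. Then $|Y_C|=|F_i|\,|t_i|/(d-1)$, and for almost all $x$

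$$\chi(x\in Y_C)=\sum_i\operatorname{sign}(t_i)\,\chi(x\in conv(0,F_i)).$$

By the symmetry of $c_i$ we have $\mathbf E(t_i|t_i|\mid F_i)\ge0$. So $f$ is almost everywhere a nonnegative mixture of indicators of convex sets containing $0$. Such a mixture does not increase along rays from $0$, which proves the claim.

*Step 2: the function $\lambda$.* For $\sigma>0$ put

$$\Pi(\sigma):=\int_{\mathbb R^{d-1}}\frac{\sigma f(x)\,dx}{(\sigma^2+\|x\|^2)^{d/2}}.$$

Up to a positive constant, this is the Poisson integral of $f$ at the point $(0,\sigma)$ of the upper half space. By the Cauchy–Kovalevskaya theorem, there is a harmonic function near the origin with boundary values $f$. We subtract it from the Poisson integral and apply the Schwarz reflection principle. This shows that $\Pi$ extends holomorphically to $\sigma=0$.

The total mass of the kernel does not depend on $\sigma$. By Step 1, and since $f$ vanishes outside the unit ball,

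$$\Pi'(0)=\lim_{\sigma\downarrow0}\int\frac{f(x)-f(0)}{(\sigma^2+\|x\|^2)^{d/2}}\,dx=\int\frac{f(x)-f(0)}{\|x\|^d}\,dx<0.$$

Therefore

$$\lambda(1-\rho^2)=(1-\rho^2)^{-(d-1)/2}\,\Pi\big(\rho/\sqrt{1-\rho^2}\big)=\ell_0(\rho^2)+\rho\,\ell_1(\rho^2),$$

with $\ell_0,\ell_1$ holomorphic at $0$ and $\ell_1(0)=\Pi'(0)<0$.

*Step 3: the logarithm.* Put $\sigma:=h/\sqrt{1-h^2}$. In the integral defining $\Lambda$, the argument of $\lambda$ is $1-\rho^2$ with $\rho^2=(\sigma^2+r^2)/(1+\sigma^2)$. The density $g$ is analytic and positive at $0$.

Fix a small $r_0>0$. The range $r\ge r_0$ and the summand $\ell_0$ contribute functions that are holomorphic at $\sigma=0$. There remains

$$\int_0^{r_0}\sqrt{\sigma^2+r^2}\;W(\sigma,r)\,dr,\qquad W(\sigma,r):=\frac{g(r)\,\ell_1(\rho^2)}{\sqrt{1+\sigma^2}}=\sum_{i\ge0}W_i(\sigma)r^i,$$

where $W$ is holomorphic and bounded for $|\sigma|,|r|<2r_0$.

Let $0<\sigma<r_0/2$. The part $r\le2\sigma$ equals $\sigma^2\int_0^2\sqrt{1+t^2}\,W(\sigma,\sigma t)\,dt$ and is holomorphic at $0$. On $[2\sigma,r_0]$ we expand the integrand as

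$$\sum_{i,j\ge0}\binom{1/2}jW_i(\sigma)\,\sigma^{2j}r^{i+1-2j}$$

and integrate termwise. The terms with $i\ne2j-2$ produce the factors $\sigma^{2j}r_0^{i+2-2j}$ and $2^{i+2-2j}\sigma^{i+2}$. They sum to a normally convergent series near $\sigma=0$. The other terms give

$$\ln\frac{r_0}{2\sigma}\;\sum_{j\ge1}\binom{1/2}jW_{2j-2}(\sigma)\,\sigma^{2j}.$$

Thus $\Lambda=\Lambda_0(\sigma)+\Lambda_1(\sigma)\,\sigma^2\ln\sigma$ with $\Lambda_0,\Lambda_1$ holomorphic at $0$, and

$$\Lambda_1(0)=-\tfrac12\,g(0)\,\Pi'(0)>0.$$

Fatou's lemma gives $\Lambda_0(0)>0$. By Lemma 1, $\sigma/(1-y)$ is holomorphic and positive at $y=1$. So is $\Phi=\Phi(1)(y/z)^{d/2}$. Inserting these facts into (15) completes the proof. ∎

### 5.3 Proof of Lemma 3

All implied constants are absolute. The functions $\Lambda$ and $\Phi^d$ can both be exponentially large in $n$, and we must estimate their quotient. To do so, we write $\Lambda$ as the result of a fixed number of operations, each of which nearly preserves the factor $\Phi^d$.

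*Step 1: an operator formula.* Let $V_a\sim\mathrm{Beta}(a,\frac12)$ and define

$$D_aF(z):=F(z)+\frac zaF'(z),\qquad I_aF(z):=\mathbf EF(zV_a).$$

These operators multiply the $j$-th Taylor coefficient by $(a+1)_j/(a)_j$ and $(a)_j/(a+\frac12)_j$, respectively. From now on let $F(z):=\mathbf E(1-z+zQ)^{-d/2}$. Its coefficients are those of $L$ multiplied by $(A)_j/(A+\frac32)_j$. With (11) we obtain

$$\Lambda=I_B\,D_{B-1/2}\,I_{A+1/2}\,I_A\Big[\sqrt{1-z}\;I_{A+3/2}\,D_{A+1}\,D_A\,F\Big]. \tag{26}$$

Every index $a$ in (26) satisfies $|a-d^2/2|\le d/2$.

Put $s:=n/2$ and $M_t(\eta):=\mathbf E(1+\eta UQ)^{-t}$. Identity (12) says that $M_s=R^d$. Integration over $U$ gives $M_{s+1/2}=\mathbf E(1+\eta Q)^{-d/2}$. Hence

$$\Phi^{-d}F=M_{s+1/2}/M_s. \tag{27}$$

*Step 2: an exponential representation.* We show that there is a probability measure $\nu$ on $[0,1]$ with

$$M_s(\eta)=\exp\Big(-s\int\ln(1+\eta\xi)\,\nu(d\xi)\Big),\qquad\int\xi\,\nu(d\xi)\le\frac2n. \tag{28}$$

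Representations of this type are known from the Markov–Krein correspondence, cf. [8].

A Stieltjes function has the form $b+\int_{[0,\infty)}\omega(d\xi)/(\zeta+\xi)$ with $b\ge0$ and a nonnegative measure $\omega$. If $S\not\equiv0$ is such a function, so is $1/(\zeta S(\zeta))$ [11, Theorems 6.2 and 7.3]. We apply this to $S(\zeta)=\mathbf E(\zeta+Z)^{-1}$, which is holomorphic and free of zeros outside $[-1,0]$. With $\zeta=1/\eta$, (24) gives

$$\frac1R=1+\int_{[0,1]}\frac{\eta\,\omega(d\xi)}{1+\eta\xi}.$$

As $\eta\downarrow-1$, $R$ tends to $\mathbf E(U^{-1/2})=d/(d-1)$. So $\nu_0(d\xi):=\frac d{1-\xi}\,\omega(d\xi)$ is a probability measure. By (25),

$$\frac{\partial\ln R}{\partial\eta}=\frac1{2(1+\eta)}\Big(\frac d\eta\Big(\frac1R-1\Big)-1\Big)=-\frac12\int\frac{\xi\,\nu_0(d\xi)}{1+\eta\xi}.$$

This proves the representation with $\nu=\frac dn\nu_0+\frac1n\delta_0$. Differentiation at $\eta=0$ gives $s\int\xi\,\nu(d\xi)=d\,\mathbf E(Z)<1$, which is the bound in (28).

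*Step 3: estimates for the quotient (27).* Put

$$\delta:=\min_{0\le\xi\le1}|1+\eta\xi|=\frac{\min_{0\le v\le1}|1-vz|}{|1-z|},\qquad\varepsilon_0:=\frac{2|\eta|}{n\delta}.$$

We claim that

$$\Phi^{-d}F=\mathcal O(\sqrt{n/\delta})\ \text{ always},\qquad\Phi^{-d}F=1+\mathcal O(\varepsilon_0)\ \text{ if }\varepsilon_0\le\tfrac12. \tag{29}$$

For the first bound we use the beta integral

$$M_{s+1/2}(\eta)=\frac1{\mathrm B(\frac12,s+\frac12)}\int\mathbf E(1+t+\eta UQ)^{-s-1}\,t^{-1/2}dt,$$

taken along the ray $\arg t=\frac12\arg(1+\eta)$. By homogeneity and differentiation, (28) gives

$$\mathbf E(1+t+\eta UQ)^{-s-1}=\exp\Big(-s\int\ln(1+t+\eta\xi)\,\nu(d\xi)\Big)\int\frac{\nu(d\xi)}{1+t+\eta\xi}. \tag{30}$$

The ray forms an acute angle with every $1+\eta\xi$, so $|1+t+\eta\xi|\ge\max(|t|,|1+\eta\xi|)$. Thus (30) has modulus at most $|M_s(\eta)|/\max(|t|,\delta)$. Integration gives the first bound.

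For the second bound, let $0<v\le1$. By (28),

$$\Big|\int\frac{v\eta\xi}{1+v\eta\xi}\,\nu(d\xi)\Big|\le\varepsilon_0,\qquad\text{and hence}\qquad\Big|\ln\frac{M_s(v\eta)}{M_s(\eta)}\Big|\le s\varepsilon_0\ln\frac1v.$$

With (30) at $t=0$ it follows that

$$\Big|\frac{M_{s+1}(v\eta)}{M_s(\eta)}-1\Big|\le(1+\varepsilon_0)\,v^{-s\varepsilon_0}-1.$$

Comparison of coefficients shows that $M_{s+1/2}(\eta)=\mathbf EM_{s+1}(V\eta)$ for $V=V_{s+1/2}$. Since $\mathbf E(V^{-s/2})=\mathcal O(1)$, Jensen's inequality gives $\mathbf E(V^{-s\varepsilon_0})\le(\mathbf EV^{-s/2})^{2\varepsilon_0}=1+\mathcal O(\varepsilon_0)$. This proves (29). From (24) we also have $|R-1|\le\varepsilon_0$.

*Step 4: passage to the variable $y$.* Consider families of holomorphic functions on the unit disk, indexed by $n$. Call a family *tame* if it is bounded by $(n/(1-|y|))^{\mathcal O(1)}$. Put

$$\varepsilon:=(d|1-y|)^{-3/4}\ge(2d)^{-3/4}.$$

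Say that a tame family has *exponent* $\beta$ if, for some absolute $K$, it equals $(1-y)^\beta(1+\mathcal O(\varepsilon))$ on $|y|\le1-K/d$. By enlarging $K$ we may assume that $\varepsilon$ is as small as we wish.

We have $z'(0)=\Phi(1)^{2/d}\ge1$. Koebe's distortion theorem [5] gives $|z'(y)|\ge(1-|y|)/8$. By the one-quarter theorem, the image of a disk of radius $\rho\le1-|y|$ about $y$ contains the disk of radius $\rho|z'(y)|/4$ about $z(y)$. Thus, for $0\le v\le1$,

$$|1-z(y)|\ge\frac{(1-|y|)^2}{32},\qquad|z(y)-z(vy)|\ge(1-v)\,|y|\,\frac{(1-|y|)^2}{32}. \tag{31}$$

By (14), $z/y=\mathcal O(1)$ and $R=\mathcal O(\sqrt d)$. Hence $R$ and $1/R=z/(yz')$ are tame. Since $\operatorname{Re}(1/R)>0$, we have $|y(vz)|\le|y(z)|$. So the first bound in (31) applies to $|1-vz|$ as well. By (29), $\Phi^{-d}F$ is tame.

From $z=y\varphi^{-2/d}$ and (14) we get $d|z-y|=\mathcal O(\ln(2+d|1-z|))$. This implies $d|1-z|\le2d|1-y|+\mathcal O(1)$. For $|y|\le1-K/d$ it follows that

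$$|z-y|=\mathcal O\big(\ln(2+d|1-y|)/d\big)=\mathcal O(\varepsilon\,|1-y|).$$

Because $|1-vy|\ge|1-y|/2$, we get $|1-vz|\ge|1-y|/4$ for $K$ large, and so $\varepsilon_0=\mathcal O(\varepsilon)$. Therefore $R$, $1/R$ and $\Phi^{-d}F$ have exponent $0$, and $\sqrt{1-z}$ has exponent $\frac12$.

*Step 5: the operators preserve exponents.* Let $|a-d^2/2|\le d/2$, so that $a\ge d^2/4$. Let $\psi$ have exponent $\beta\in\{0,\frac12\}$. By (25),

$$\Phi^{-d}D_a(\Phi^d\psi)=\Big(1+\frac{d^2}{2a}\Big(\frac1R-1\Big)\Big)\psi+\frac{y\,\psi'(y)}{aR}.$$

This is tame by Cauchy's estimate. On $|y|\le1-(K+1)/d$, the same estimate on disks of radius $1/d$ bounds the last term by $\mathcal O(|1-y|^\beta/d)$. So the exponent is again $\beta$.

In the integral defining $I_a$, take first $0<y<1$ and substitute $t=z(vy)/z(y)$ for the value of $V_a$. Then $\Phi(tz)/\Phi(z)=(v/t)^{d/2}$ and $dt/t=R(z(vy))\,dv/v$. We obtain

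$$\Phi^{-d}I_a(\Phi^d\psi)=\mathbf E\big(\psi(V_ay)\,k(V_a,y)\big),\qquad k(v,y):=\Big(\frac tv\Big)^{a-d^2/2}R(z(vy))\sqrt{\frac{1-v}{1-t}}. \tag{32}$$

As $z(y)$ is univalent, $k(v,\cdot)$ extends holomorphically to the disk, with $k(v,0)=1$. Its first factor is a power of $\varphi(z(y))/\varphi(z(vy))$ with exponent in $[-1,1]$, and so is $\mathcal O(\sqrt d)$ by (14). Its last factor is tame by (31). Hence $k$ is tame, uniformly in $v$. It follows that (32) holds throughout the disk and defines a tame family.

Now let $|y|\le1-K/d$. From $\mathbf E(V_a^{-a/2})=\mathcal O(1)$ and Markov's inequality,

$$\mathbf{Pr}(V_a<1-d^{-7/4})=\mathcal O\big(\exp(-d^{1/4}/8)\big).$$

By tameness, this event contributes $\mathcal O(\varepsilon|1-y|^\beta)$ to (32). For $v\ge1-d^{-7/4}$ we have $1-vy=(1-y)(1+\mathcal O(\varepsilon))$ and

$$\ln t=-\int_v^1R(z(xy))\,\frac{dx}x=(1+\mathcal O(\varepsilon))\ln v.$$

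Each of the three factors of $k$ is therefore $1+\mathcal O(\varepsilon)$. Also $\psi(vy)=(1-y)^\beta(1+\mathcal O(\varepsilon))$. So (32) has exponent $\beta$.

Applying this to the seven operators in (26), we find that $\Phi^{-d}\Lambda$ has exponent $\frac12$. By (14), $\Phi^{1/d}=1+\mathcal O(\ln n/n)$. Since $\Psi=\gamma_0\,\Phi^{1/d}\,\Phi^{-d}\Lambda$ and $\gamma_0\sim n^2/2$, both assertions of Lemma 3 follow. ∎
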